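# Upper detection boundaries for high-dimensional linear regression with fixed design and two families of non-normal errors

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang and Xu (2021) proved that in a normal linear model whose fixed design has full row rank, no test has guaranteed power against all large signals. We determine how large the undetectable signals must be for two families of iid errors whose law is known up to scale. For a finite normal location mixture with nonvanishing characteristic function, and $n^{o(1)}$ nuisance predictors, one test detects every alternative whose signal to noise ratio per observation lies between a positive constant and $(C_F-\varepsilon)\log n$. Beyond $(C_F+\varepsilon)\log n$, the maximin power tends to the level. The constant $C_F$ is given explicitly by the complex zeros of the moment generating function of the errors. For asymmetric bounded errors with a smooth density that has exponent $k-1$ at both endpoints, and an intercept as the only nuisance predictor, the boundary has order $n^{2/k}$. We also find the exact exponential rate at which the normal law can be approximated, in Hellinger distance, by laws having a small factor of a given light-tailed shape.

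**Keywords** Cramér's theorem · Detection boundary · Fixed design matrix · High-dimensional test · Maximin power

**Mathematics Subject Classification** 62J05 · 62C20 · 60E10

## 1 Introduction

Suppose that a response $\mathbf y\in\mathbb R^n$ is generated by
$$\mathbf y=\mathbf X_a\boldsymbol\beta_a+\mathbf X_b\boldsymbol\beta_b+\sigma\boldsymbol\xi. \tag{1}$$
Here $\mathbf X_a$ and $\mathbf X_b$ are fixed $n\times q$ and $n\times p$ matrices, the coefficients and $\sigma>0$ are unknown, and the coordinates of $\boldsymbol\xi$ are iid from a law $F$ with mean 0 and variance 1. The hypotheses are
$$\mathcal H_0:\boldsymbol\beta_b=0\quad\text{versus}\quad\mathcal H_1:\boldsymbol\beta_b\ne0. \tag{2}$$
When $[\mathbf X_a;\mathbf X_b]$ has rank $n$, every vector is a possible mean and no degrees of freedom remain for $\sigma$. Let $\mathbf P_a$ project onto the column space of $\mathbf X_a$, and put $\tilde{\mathbf P}_a=\mathbf I_n-\mathbf P_a$. The signal to noise ratio per observation is
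$$s=\frac{\|\tilde{\mathbf P}_a\mathbf X_b\boldsymbol\beta_b\|^2}{n\sigma^2}. \tag{3}$$

Goeman et al. (2006) and Wang and Xu (2021) constructed tests of (2) aimed at good average power. Wang and Xu also proved, for normal $F$, that every nontrivial level $\alpha$ test has power below $\alpha$ at parameters with arbitrarily large $s$. Their proof sends $\sigma$ to 0 with $n$ fixed, and gives no bound on the value of $s$ at which the failure first occurs.

For normal errors, a familiar argument locates undetectable alternatives at bounded $s$: if the mean is drawn from $\mathcal N_n(0,s\sigma^2\mathbf I_n)$, then $\mathbf y$ has a null distribution. The rest of the paper of Wang and Xu allows non-normal errors. One may therefore ask whether their theorem holds for such errors, and whether $s$ can again be kept bounded. For the laws studied here, the first answer is yes and the second is no. There is an *upper* detection boundary: signals of moderate strength can all be detected, and the guarantee is lost when the signal becomes too strong.

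The cost of an unknown variance has been studied in several models. Baraud (2004) quantified it for Gaussian confidence balls. For Gaussian random designs, Ingster et al. (2010) showed that no separation radius suffices once the sparsity times $\log p$ is of larger order than $n$. Comminges et al. (2021) showed that knowledge of the error law helps in estimating $\sigma$ when the mean is sparse. Butucea and Matias (2005) estimated the noise level in deconvolution under a lower bound on the Fourier transform of the signal density. We restrict the signal only through $s$, and we are not aware of an earlier upper boundary in this setting.

Our tools have several sources. Reading the width of a blur from the zeros of a Fourier transform is an old idea in image restoration (Cannon, 1976). Belomestny and Goldenshluger (2021) use zeros of the Laplace transform in deconvolution, and Jin et al. (2009) use generalized empirical Fourier transforms to estimate null parameters. Sums of complex exponentials of normal variables are the partition functions of the complex random energy model (Derrida, 1991; Kabluchko and Klimovsky, 2014). Our Lemma 1 adapts the known analysis of the phase in which such a sum follows its mean. Finally, approximate factors of the normal law are the subject of the stability theory of Cramér's theorem. Sapogov (1951) obtained a stability estimate of order $(\log 1/\varepsilon)^{-1/2}$, and Maloshevskii (1968) showed that this order is sharp.

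The paper contains three results. The first is an exact exponent for approximate factors of the normal law. The second is the upper boundary, with its constant, for normal location mixtures under a condition on the zeros. The third is a family of bounded errors for which, when $\mathbf X_a$ is an intercept, the boundary is any prescribed positive power of $n$.

Section 2 gives the impossibility results. Section 3 constructs a test which matches them. Section 4 presents examples and Section 5 concludes. All proofs are in the Appendix.

## 2 Nonexistence of powerful tests for strong signals

The following assumption is in force throughout.

**Assumption 1** *In model (1), $q<n$, $\operatorname{Rank}(\mathbf X_a)=q$ and $\operatorname{Rank}([\mathbf X_a;\mathbf X_b])=n$. The law $F$ is known and does not depend on $n$.*

Fix $0<\alpha<1$. The maximin power over a range of signal strengths is
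$$\Pi_n(A,B)=\sup_{\varphi}\ \inf_{A\le s\le B}\mathrm E\,\varphi(\mathbf y).$$
The supremum is over all level $\alpha$ tests, and the infimum is over all $(\boldsymbol\beta_a,\boldsymbol\beta_b,\sigma)$ with $s$ in the stated range. The constant test shows that $\Pi_n\ge\alpha$.

The theorem of Wang and Xu does not need normality, as a small change in their proof shows.

**Proposition 1** *Suppose $F$ has a density which is positive near 0. Every level $\alpha$ test that is not almost everywhere equal to $\alpha$ has power below $\alpha$ at parameters with arbitrarily large $s$. In particular, $\Pi_n(A,\infty)=\alpha$ for all $n$ and $A$.*

We quantify this statement for the following two families.

**Assumption 2** *$F=\mathcal N(0,v)*F_0$, where $v>0$ and $F_0$ has finite support with at least two points.*

**Assumption 3** *$F$ has density $f(x)=\{(x-x_-)(x_+-x)\}^{k-1}f_0(x)$ on a bounded interval $(x_-,x_+)$, where $k>0$ and $f_0$ is positive and $C^\infty$ on $[x_-,x_+]$.*

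For $c>0$, let $F_c$ be the law of $c\xi_1$. Write $H^2(P_1,P_2)=\int(\sqrt{dP_1}-\sqrt{dP_2})^2$. If the coordinates of the mean are drawn from $G$ and $\sigma=c$, then the observations have law $G*F_c$. So the question is how well such laws can imitate $F$. Under Assumption 2, it is enough to imitate the normal factor.

For complex $w=a+ib$, let $M(w)=\mathrm Ee^{w\xi_1}$ and
$$\rho(w)=\begin{cases}a^2+b^2,&|a|\le|b|,\\ (|a|+|b|)^2/2,&|a|>|b|,\end{cases}\qquad \rho_F=\inf\{\rho(w):M(w)=0\}, \tag{4}$$
with $\inf\emptyset=\infty$. The set $\{\rho\le1\}$ is the convex hull of the unit disc and the points $\pm\sqrt2$. By Hadamard's factorization theorem, the moment generating function of a bounded nondegenerate law has zeros. Hence $0<\rho_F<\infty$ under Assumption 2.

**Theorem 1** *If $M$ is finite on the real line, then*
$$\lim_{c\to0}c^2\log\inf_G H^2\big(\mathcal N(0,1),\,G*F_c\big)=-\rho_F,$$
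*where $G$ ranges over all probability laws on $\mathbb R$.*

The main difficulty is that $G$ must be nonnegative. The disc in $\{\rho\le1\}$ governs the accuracy of an approximate deconvolution, and the two corners govern its positivity in the tails.

**Theorem 2** *Suppose $q/n\to0$ and one of the following conditions holds.*

*(a) Assumption 2 holds and $\liminf B_n/\log n>1/(v\rho_F)$.*

*(b) Assumption 3 holds and $B_n/n^{2/k}\to\infty$.*

*Then $\Pi_n((1-\varepsilon)B_n,B_n)\to\alpha$ for every $0<\varepsilon<1$. Consequently, $\Pi_n(A,B_n)\to\alpha$ for every fixed $A>0$.*

## 3 A test based on complex zeros

### 3.1 Test statistic

If $M(w)=0$, then $\mathrm Ee^{w(\theta+\xi_1)}=0$ for every real $\theta$. Thus no signal can remove a zero of $M$. To use this fact, define
$$Q(w;\mathbf x)=\frac{\left|\sum_{i=1}^ne^{wx_i}\right|}{\left(\sum_{i=1}^n|e^{wx_i}|^2\right)^{1/2}},\qquad w\in\mathbb C,\ \mathbf x\in\mathbb R^n. \tag{5}$$

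**Proposition 2** *If $M$ is finite on the real line and $M(w)=0$, then for all $n$ and all $\boldsymbol\theta\in\mathbb R^n$,*
$$\mathrm E\,Q(w;\boldsymbol\theta+\boldsymbol\xi)\le\{M(2\operatorname{Re}w)M(-2\operatorname{Re}w)\}^{1/2}.$$

Let $w_0$ be a zero of $M$ with $\operatorname{Re}w_0\neq0$. Under Assumption 2 or 3, the ray $\{rw_0:r\ge1\}$ contains only finitely many zeros, as we verify in the Appendix. Let $w_1$ be the last one, so that $M(rw_1)\ne0$ for every $r>1$. With the standardized residuals $\mathbf z=\sqrt n\,\tilde{\mathbf P}_a\mathbf y/\|\tilde{\mathbf P}_a\mathbf y\|$, our statistic for the range $0<A\le s\le B_n$ is
$$T=\min_{\sqrt{1+A/2}\,\le\, r\,\le\,\sqrt{B_n}+2}\ \ \max_{j=0,1}Q(rw_j;\mathbf z). \tag{6}$$
Under the alternative, standardization moves the zero $w_j$ to approximately $\sqrt{1+s}\,w_j$. Small values of $T$ are therefore evidence against $\mathcal H_0$.

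### 3.2 Critical value

Under $\mathcal H_0$, the law of $T$ depends only on $F$ and $\mathbf X_a$, and it can be simulated. Put $t_n=\sup\{t:\Pr_{\mathcal H_0}(T<t)\le\alpha\}$, and reject when $T<t_n$. This test has level $\alpha$ for every $n$.

### 3.3 Power analysis

**Theorem 3** *Suppose Assumption 2 holds, $\log(q+2)=o(\log n)$, and $\rho_F$ is attained at a zero $w_0$ with $\operatorname{Re}w_0\ne0$. Use this zero in (6). If $A>0$ is fixed and $\limsup B_n/\log n<1/(v\rho_F)$, then*
$$\inf_{A\le s\le B_n}\Pr(T<t_n)\to1.$$

Under these conditions, Theorems 2 and 3 give
$$\lim_{n\to\infty}\Pi_n(A,\gamma\log n)=\begin{cases}1,&0<\gamma<C_F,\\ \alpha,&\gamma>C_F,\end{cases}\qquad C_F=\frac1{v\rho_F}.$$

*Remark 1* The condition on $w_0$ holds whenever the characteristic function of $F$ has no real zero, for instance when one mixing weight exceeds $1/2$. For fixed atoms $x_j$ of $F_0$, it holds for almost all weights $\nu_j$. Indeed, outside a countable set of $t$, the equation $\sum\nu_je^{itx_j}=0$ expresses two of the unnormalized weights as smooth functions of $t$ and the others. Each exceptional $t$ confines the weights to a hyperplane.

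**Theorem 4** *Suppose Assumption 3 holds, $F$ is not symmetric, and $\mathbf X_a=\mathbf 1_n$. Then $M$ has a zero $w_0$ with $\operatorname{Re}w_0\ne0$. For any such zero, if $A>0$ is fixed and $B_n=o(n^{2/k})$, then*
$$\inf_{A\le s\le B_n}\Pr(T<t_n)\to1.$$

*Remark 2* The test does not use $\mathbf X_b$. In particular, Theorems 3 and 4 apply when $\tilde{\mathbf P}_a\mathbf X_b\mathbf X_b^\top\tilde{\mathbf P}_a$ is a multiple of $\tilde{\mathbf P}_a$. For such designs, the statistics of Goeman et al. (2006) and Wang and Xu (2021) are constant.

## 4 Examples

*Mean-shift contamination.* Let $F$ be the standardization of $(1-\nu)\mathcal N(0,1)+\nu\mathcal N(\Delta,1)$, where $0<\nu<1/2$ and $\Delta>0$. Put $\ell=\log\{(1-\nu)/\nu\}$. The zeros of $M$ are $\{\ell+(2j+1)\pi i\}/(\Delta\sqrt v)$, $j\in\mathbb Z$. Hence
$$C_F=\begin{cases}\Delta^2/(\pi^2+\ell^2),&\ell\le\pi,\\ 2\Delta^2/(\pi+\ell)^2,&\ell>\pi.\end{cases}$$
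The formula changes at the contamination rate $\nu=1/(1+e^\pi)\approx0.041$. Any fixed contamination, however small, makes every fixed range $0<A\le s\le B$ uniformly detectable.

*Truncated exponential errors.* Here $k=1$, so for $\mathbf X_a=\mathbf 1_n$ the boundary has order $n^2$. Wang and Xu measure the signal by $ns$, and on their scale the boundary has order $n^3$.

*The conditions on the zeros cannot simply be dropped.* If $F=G*F_c$ exactly and $q/n\to0$, drawing the means from $G$ shows that $\Pi_n(A,B)\to\alpha$ whenever $A<c^{-2}-1<B$. The uniform law has such a factorization with $c=1/2$. So does the mixture above, with $c=1/3$, when $\nu=1/2$ and $\Delta^2\le16\log2$. In that case the quotient of the characteristic functions is
$$e^{-4vt^2/9}\{2\cos(\Delta\sqrt v\,t/3)-1\}.$$
Its inverse transform is a normal density times a factor of at least $2e^{-\Delta^2/16}-1\ge0$.

## 5 Conclusions

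The impossibility theorem of Wang and Xu extends well beyond normal errors, but in general its bad alternatives cannot be confined to bounded $s$. Under the conditions of Theorem 3, uniform detection ends at $s\sim C_F\log n$. Under those of Theorem 4, it ends at $s\asymp n^{2/k}$.

These results are asymptotic, and the test needs the exact shape of $F$. We have not determined the power on the boundary itself, or extended Theorem 4 to general $\mathbf X_a$.

## Appendix

Constants $C$ may change from line to line. They do not depend on $n$, $c$ or the regression parameters. "Whp" means with probability tending to 1, and $Z$ is a standard normal variable with density $\phi$.

We use three standard facts about $H$:

- It does not increase under convolution.
- The squared total variation distance between $P_1^n$ and $P_2^n$ is at most $nH^2(P_1,P_2)$.
- If $f$ is a density and $h\ge0$ has positive finite integral, then $H(f,h/\int h)\le2\|\sqrt f-\sqrt h\|_2$.

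We also use the following bound for a $C^1$ function $S$ on an interval $I$:
$$\sup_I|S|\le\int_I\big(|S|/|I|+|S'|\big). \tag{7}$$

**Lemma 1** *Let $\zeta_1,\dots,\zeta_n$ be iid copies of $\sqrt vZ+\zeta^0$, where $v>0$ and $\zeta^0$ is bounded and independent of $Z$. Fix $w\ne0$, $r_1\ge1$ and $0<\varepsilon<1$. Suppose $|\mathrm Ee^{rw\zeta^0}|\ge1$ for $r\ge r_1$. Then whp,*
$$Q(rw;\boldsymbol\zeta)\ge n^{\varepsilon^2/5}\quad\text{for all }r\ge r_1\text{ such that }v\rho(rw)\le(1-\varepsilon)\log n.$$

*Proof* By changing signs and conjugating, we may assume $\operatorname{Re}w,\operatorname{Im}w\ge0$. Put $L=\log n$ and $rw\sqrt{v/L}=a+ib$. Then $r=O(\sqrt L)$, and all $o(1)$ terms below are uniform in $r$. Since $(a+b)^2/2\le\rho(a+ib)\le1-\varepsilon$,
$$(\sqrt2-a)^2-b^2\ge(\sqrt2-a-b)^2\ge\varepsilon^2/2. \tag{8}$$

Let $|\zeta^0|\le K$, $\tau=\sqrt{2vL}+K$ and $\lambda=\sqrt{2L/v}$. Whp $\max_i\zeta_i\le\tau$, so we may replace $e^{rw\zeta_i}$ by $U_i(r)=e^{rw\zeta_i}\mathbf 1\{\zeta_i\le\tau\}$. Direct calculation gives
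$$\mathrm Ee^{\lambda(\zeta_1-\tau)}=n^{-1+o(1)},\qquad|e^{rw\tau}|=n^{\sqrt2a+o(1)},\qquad\operatorname{Re}(rw)=\lambda a/\sqrt2.$$
As $a\le\sqrt2$,
$$\mathrm E|e^{rw\zeta_1}|\mathbf 1\{\zeta_1>\tau\}\le|e^{rw\tau}|\,\mathrm Ee^{\lambda(\zeta_1-\tau)}=n^{\sqrt2a-1+o(1)}.$$
On the other hand, $|\mathrm Ee^{rw\zeta_1}|\ge n^{(a^2-b^2)/2}$. By (8), this exponent exceeds $\sqrt2a-1$ by at least $\varepsilon^2/4$. Thus $|\mathrm EU_1(r)|\ge\frac12n^{(a^2-b^2)/2}$ for large $n$.

Define $V(r)=n^{2a^2}$ if $a\le1/\sqrt2$, and $V(r)=n^{2\sqrt2a-1}$ otherwise. Then $\mathrm E|U_1(r)|^2\le n^{o(1)}V(r)$. In the first case this follows by dropping the indicator. In the second it follows from $|U_1|^2\le|e^{rw\tau}|^2e^{\lambda(\zeta_1-\tau)}$. We claim that
$$n|\mathrm EU_1(r)|\ge\tfrac12n^{\varepsilon^2/4}\sqrt{nV(r)}. \tag{9}$$
For $a>1/\sqrt2$, this follows from (8). For $a\le1/\sqrt2$, it suffices to show $a^2+b^2\le1-\varepsilon/2$. If $a\le b$, then $a^2+b^2=\rho(a+ib)\le1-\varepsilon$. If $b<a$, then $a^2+b^2\le a(a+b)\le\sqrt{1-\varepsilon}$. This proves (9).

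Let $S(r)=\sum_i\{U_i(r)-\mathrm EU_i(r)\}$. Splitting according to the sign of $\zeta_1$ gives
$$\mathrm E|U_1'(r)|^2\le|w|^2\{\tau^2\mathrm E|U_1(r)|^2+\mathrm E\zeta_1^2\}\le n^{o(1)}V(r).$$
Cover the range of $r$ by $O(\sqrt L)$ unit intervals. On each of them, $V$ changes by a factor $n^{o(1)}$. Apply (7) to $S$, and bound the convex function $\sum_i|U_i(r)|^2$ by the sum of its endpoint values. For any fixed $\eta>0$, Markov's inequality and a union bound show that whp, for all $r$ in the range,
$$|S(r)|\le n^\eta\sqrt{nV(r)},\qquad\sum_i|U_i(r)|^2\le n^{1+2\eta}V(r).$$
Taking $\eta<\varepsilon^2/20$ and using (9) completes the proof. ∎

*Proof* **(Proof of Proposition 1)** Suppose a level $\alpha$ test $\varphi$ has power at least $\alpha$ whenever $s\ge A$. As $\sigma\to0$, the function $\boldsymbol\mu\mapsto\mathrm E\varphi(\boldsymbol\mu+\sigma\boldsymbol\xi)$ converges to $\varphi$ locally in $L^1$, and hence almost everywhere along a subsequence. Every $\boldsymbol\mu$ is a possible mean, and $s\to\infty$ if $\tilde{\mathbf P}_a\boldsymbol\mu\ne0$. So $\varphi\ge\alpha$ almost everywhere.

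But $\mathrm E\varphi(\sigma\boldsymbol\xi)\le\alpha$, and the density of $\sigma\boldsymbol\xi$ is positive on cubes that exhaust $\mathbb R^n$ as $\sigma\to\infty$. Hence $\varphi=\alpha$ almost everywhere. ∎

*Proof* **(Proof of Theorem 1)**

*Step 1: the lower limit.* Let $M(w)=0$ and $0<\varepsilon<1$. Put $n=\lceil\exp\{\rho(w)/((1-\varepsilon)c^2)\}\rceil$, and consider the event $\{\mathbf x:Q(w/c;\mathbf x)\ge n^{\varepsilon^2/5}\}$. As $c\to0$, its probability under $\mathcal N(0,1)^n$ tends to 1, by Lemma 1 with $\zeta^0=0$.

Since $Q(w/c;\boldsymbol\mu+c\boldsymbol\xi)=Q(w;\boldsymbol\mu/c+\boldsymbol\xi)$, its probability under $(G*F_c)^n$ tends to 0 uniformly in $G$. This uses Proposition 2, which is proved independently below. Therefore $\inf_GH^2\ge1/(2n)$ for small $c$. As $w$ and $\varepsilon$ were arbitrary, the lower limit is at least $-\rho_F$.

*Step 2: an approximate deconvolution.* Fix $R>0$ with $R^2<\rho_F$, and fix $\kappa\in(1/2,1)$. The function $1/M$ is analytic near the compact convex set $\Omega=\{\rho\le R^2\}$. This set contains the disc $|w|\le R$ and the segment $[-\sqrt2R,\sqrt2R]$. Write $1/M(w)=\sum m_jw^j$, so that $\sum|m_j|R^j<\infty$. Put
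$$N=R^2/c^2,\qquad x_c=\sqrt{2\kappa N},\qquad P(w)=\sum_{j\le N}m_jw^j.$$
For $|\operatorname{Re}w|\le R$, we have $|M(w)|\le C$ and
$$\Big|P(w)-\frac{\mathbf 1\{|w|\le R\}}{M(w)}\Big|\le C|w/R|^N,\qquad|P(w)M(w)-1|\le C|w/R|^N, \tag{10}$$
where the quotient is read as 0 outside the disc.

For entire $\psi$ of polynomial growth in vertical strips, set
$$\mathcal I[\psi](x)=\frac1{2\pi ic}\int_{\operatorname{Re}w=u}\psi(w)\exp\Big(\frac{w^2}{2c^2}-\frac{wx}c\Big)\,dw.$$
The integral does not depend on $u$, and $\mathcal I[1]=\phi$. Let $g=\mathcal I[P]$. Then $g$ is real and $g*F_c=\mathcal I[PM]$.

For $|x|\le x_c$, choose $u=cx/2$, so that $u^2\le\kappa R^2/2$. On this line the exponential has modulus $\exp\{-x^2/4-|w|^2/(2c^2)\}$. With $t=|w|/R$ and $N\geq 1$,
$$|w/R|^Ne^{-|w|^2/(2c^2)}=(te^{-t^2/2})^N\le Ce^{-N/2}e^{-(\operatorname{Im}w)^2/(4R^2)}.$$
Thus each error term in (10) contributes at most $C\delta(x)$ to the integral, where $\delta(x)=c^{-1}e^{-x^2/4-N/2}$. In particular,
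$$|g*F_c(x)-\phi(x)|\le C\delta(x),\qquad|x|\le x_c. \tag{11}$$
The same bound on the line $u=0$ gives $\|g\|_\infty\le C+Cc^{-1}e^{-N/2}\le C$.

*Step 3: positivity.* Let $|x|\le x_c$, $u=cx/2$ and $w_x=u+i\sqrt{R^2-u^2}$. By the first bound in (10),
$$g(x)=\frac{e^{-x^2/2}}{2\pi ic}\int_{\bar w_x}^{w_x}\frac{e^{(w-cx)^2/(2c^2)}}{M(w)}\,dw+O(\delta(x)).$$
The triangle with vertices $\bar w_x$, $cx$, $w_x$ lies in $\Omega$. So we may integrate along its two sides through $cx$.

The number $\omega=(w_x-cx)/R$ has modulus 1 and positive imaginary part, and $\operatorname{Re}\omega^2\le\kappa-1<0$. The main term becomes
$$\frac{e^{-x^2/2}}\pi\operatorname{Im}\int_0^{R/c}\frac{\omega e^{\omega^2t^2/2}}{M(cx+c\omega t)}\,dt=\phi(x)\Big\{\frac1{M(cx)}+O(c)\Big\}.$$
Here we used that $1/M$ is Lipschitz on $\Omega$ and that $\int_0^\infty\omega e^{\omega^2t^2/2}dt=i\sqrt{\pi/2}$. Moreover, $\delta(x)/\phi(x)\le Cc^{-1}e^{-(1-\kappa)N/2}\to0$ and $1\le M(cx)\le C$. Hence $0<g\le C\phi$ on $[-x_c,x_c]$ for small $c$.

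*Step 4: truncation.* Put $g_0=g\mathbf 1_{[-x_c,x_c]}$ and $h=g_0*F_c$. Since $x_c/c$ is a constant multiple of $N$ and all exponential moments are finite,
$$\Pr\{c|\xi_1|>(1-\kappa)x_c\}\le Ce^{-N}.$$
For $|x|\le\kappa x_c$, it follows that $|h(x)-g*F_c(x)|\le Ce^{-N}\le C\delta(x)$. By (11),
$$\int_{|x|\le\kappa x_c}(\sqrt h-\sqrt\phi)^2\le C\int_{|x|\le\kappa x_c}\frac{\delta^2}\phi\le CN^{3/2}e^{-N}.$$
Since $h\le C\phi*F_c$, we also have
$$\int_{|x|>\kappa x_c}(h+\phi)\le Ce^{-N}+C\Pr\{|Z|>(2\kappa-1)x_c\}\le Ce^{-\kappa(2\kappa-1)^2N}.$$
Take $G$ with density $g_0/\int g_0$. The upper limit in the theorem is then at most $-\kappa(2\kappa-1)^2R^2$. Finally let $\kappa\to1$ and $R^2\to\rho_F$. ∎

*Proof* **(Proof of Theorem 2)** We first give a reduction. Suppose $c_n\to0$ and $nH^2(F,G_n*F_{c_n})\to0$. Draw the mean $\boldsymbol\mu$ from $G_n^n$ and take $\sigma=c_n$, as Assumption 1 permits. The law of $\mathbf y=\boldsymbol\mu+c_n\boldsymbol\xi$ is within $o(1)$ in total variation of the null law $F^n$. So every level $\alpha$ test has average power at most $\alpha+o(1)$.

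Under $F^n$, and hence under this mixture, $\|\tilde{\mathbf P}_a\mathbf y\|^2/n\to1$ in probability. Since $c_n\|\boldsymbol\xi\|/\sqrt n\to0$ in probability, it follows that $c_n^2s=\|\tilde{\mathbf P}_a\boldsymbol\mu\|^2/n\to1$ in probability. If $c_n^{-2}=(1-\eta)B_n$ with $0<\eta<\varepsilon$, then whp $(1-\varepsilon)B_n\le s\le B_n$, and the conclusion follows. It remains to find $G_n$ for such a sequence $c_n$.

(a) Rescaling Theorem 1 by $\sqrt v$ and convolving with $F_0$ gives
$$\inf_GH^2(F,G*F_c)\le\exp\{-(v\rho_F+o(1))/c^2\}.$$
At $c=c_n$, this is $o(1/n)$ if $\eta$ is small enough.

(b) It suffices to prove $\inf_GH^2(F,G*F_c)\le Cc^k$. Let $D(x)$ be the distance from $x$ to the complement of $(x_-,x_+)$. On this interval, $f\asymp D^{k-1}$ and $|f^{(j)}|\le C_jD^{k-1-j}$. Fix an integer $J>k/2$. With $m_j$ the Taylor coefficients of $1/M$, put
$$g=\sum_{j<J}m_j(-c)^jf^{(j)}.$$
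For a sufficiently large constant $K\ge x_+-x_-$, we have $f/2\le g\le2f$ on $\{D\ge Kc\}$. Let $g_0=g\mathbf 1\{D\ge Kc\}$ and $h=g_0*F_c$.

If $D(x)\ge2Kc$, then $h(x)=\mathrm Eg(x-c\xi_1)$, and $D$ stays between $D(x)/2$ and $3D(x)/2$ on the segment from $x$ to $x-c\xi_1$. Expand $f^{(j)}(x-c\xi_1)$ to order $J-1-j$. Since $M(w)\sum_{j<J}m_jw^j=1+O(w^J)$, we obtain
$$|h(x)-f(x)|\le Cc^JD(x)^{k-1-J}.$$
Consequently,
$$\|\sqrt h-\sqrt f\|_2^2\le Cc^{2J}\int_{D\ge2Kc}D^{k-1-2J}+3\int_{D<3Kc}f\le Cc^k.$$
Normalizing $g_0$ gives the required law. ∎

*Proof* **(Proof of Proposition 2)** Put $U_i=e^{w\xi_i}$ and $b_i=e^{w\theta_i}/(\sum_j|e^{w\theta_j}|^2)^{1/2}$. Then
$$Q(w;\boldsymbol\theta+\boldsymbol\xi)=\Big|\sum b_iU_i\Big|\Big/\Big(\sum|b_i|^2|U_i|^2\Big)^{1/2}.$$
The $U_i$ are independent with mean zero, so $\mathrm E|\sum b_iU_i|^2=M(2\operatorname{Re}w)$. By Jensen's inequality, $(\sum|b_i|^2|U_i|^2)^{-1}\le\sum|b_i|^2|U_i|^{-2}$, which has mean $M(-2\operatorname{Re}w)$. The Cauchy–Schwarz inequality finishes the proof. ∎

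*Proof* **(Proof of Theorem 3)** Changing the sign of the data if necessary, assume $\operatorname{Re}w_0>0$. Let $x^*>0$ be the largest atom of $F_0$, with weight $\nu^*$. Then $\int e^{rw_0x}dF_0(x)\sim\nu^*e^{rw_0x^*}$ as $r\to\infty$. Thus $w_1$ exists, and Lemma 1 applies to $\boldsymbol\xi$ and $w_0$ for all sufficiently large $r_1$.

Put $\boldsymbol\theta=\tilde{\mathbf P}_a\mathbf X_b\boldsymbol\beta_b/\sigma$, $\mathbf d=\mathbf P_a\boldsymbol\xi$ and $\hat r=\|\tilde{\mathbf P}_a\mathbf y\|/(\sigma\sqrt n)$. Then $\hat r\mathbf z=\boldsymbol\theta+\boldsymbol\xi-\mathbf d$.

*Step 1: the effect of the projection.* The Cauchy–Schwarz inequality and $|e^{\pm wd_i}-1|\le|wd_i|e^{|wd_i|}$ give
$$Q(w;\mathbf x\pm\mathbf d)\le e^{2|w|\|\mathbf d\|_\infty}\{Q(w;\mathbf x)+|w|\|\mathbf d\|\}. \tag{12}$$
We have $\mathrm E\|\mathbf d\|^2=q$. Since $F$ is sub-Gaussian, for large $t$,
$$\Pr(\|\mathbf d\|_\infty>t)\le2\sum_i\exp\{-t^2/(C(\mathbf P_a)_{ii})\}\le2qe^{-t^2/C}.$$
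The last step uses $e^{-b/x}\le xe^{-b}$ for $0<x\le1\le b$. Hence $\|\mathbf d\|_\infty=o_P(\sqrt{\log n})$. For any fixed $\eta>0$, both $e^{2|w|\|\mathbf d\|_\infty}$ and $|w|\|\mathbf d\|$ are therefore whp at most $n^\eta$, uniformly over $|w|\le C\sqrt{\log n}$.

*Step 2: the alternative.* Let $A\le s\le B_n$. We have $\hat r\le\sqrt s+\|\boldsymbol\xi\|/\sqrt n$ and
$$\hat r^2=s+2\boldsymbol\theta^\top\boldsymbol\xi/n+\|\tilde{\mathbf P}_a\boldsymbol\xi\|^2/n.$$
The middle term exceeds $s/4$ in modulus with probability at most $64/(nA)$. The last term tends to 1 in probability. So whp, uniformly in the parameter, $\hat r$ lies in the range of the minimum in (6), and
$$T\le\max_{j=0,1}Q(w_j;\boldsymbol\theta+\boldsymbol\xi-\mathbf d). \tag{13}$$
By Proposition 2 and Step 1, $T\le n^\eta$ whp for every fixed $\eta>0$, uniformly in the parameter.

*Step 3: the null.* Now $\hat r\to1$ in probability. With $r_0=\sqrt{1+A/4}$, we have whp
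$$T\ge\min_{r_0\le r\le(\sqrt{B_n}+2)/\hat r}\ \max_{j=0,1}Q(rw_j;\boldsymbol\xi-\mathbf d). \tag{14}$$
Since $M(rw_1)\ne0$ on $[r_0,r_1]$, the uniform law of large numbers gives whp
$$\min_{r_0\le r\le r_1}Q(rw_1;\boldsymbol\xi)\ge\sqrt n/C. \tag{15}$$
For some $\varepsilon>0$, the condition on $B_n$ ensures that whp $v\rho(rw_0)\le(1-\varepsilon)\log n$ throughout the range in (14). Lemma 1 then gives $Q(rw_0;\boldsymbol\xi)\ge n^{\varepsilon^2/5}$ for all $r\geq r_1$ in that range. Together with (12) and (15), this yields $T\ge n^{\varepsilon^2/6}$ whp.

Hence $t_n\ge n^{\varepsilon^2/6}$ for large $n$, and Step 2 completes the proof. ∎

*Proof* **(Proof of Theorem 4)** The function $M$ is entire of exponential type and real on the real axis. If all its zeros were purely imaginary, $M(w)$ and $M(-w)$ would have the same zeros with the same multiplicities. Hadamard's theorem, with $M(0)=1$ and $M'(0)=0$, would then give $M(w)=M(-w)$. This contradicts asymmetry, so $w_0$ exists. As before, assume $\operatorname{Re}w_0>0$.

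Put $D_i=x_+-\xi_i$. For fixed $w$ with $\operatorname{Re}w>0$, rescaling near the endpoint and dominated convergence give
$$\mathrm Ee^{-rwD_1}\sim C_+(rw)^{-k},\qquad r\to\infty, \tag{16}$$
where $C_+>0$. In particular, $w_1$ exists.

The derivations of (13), (14) and (15) remain valid. Now $\mathbf d$ is a constant vector, so it does not affect $Q$. By (13) and Proposition 2, $T=O_P(1)$ uniformly over $A\le s\le B_n$. It remains to show that $T\to\infty$ in probability under $\mathcal H_0$.

Let $R_n=2(\sqrt{B_n}+2)$, so that $R_n^k=o(n)$. For $w\in\{w_0,2\operatorname{Re}w_0\}$, put $S(r)=\sum_i(e^{-rwD_i}-\mathrm Ee^{-rwD_i})$. We have $|\partial_re^{-rwD_i}|\le Cr^{-1}e^{-r(\operatorname{Re}w)D_i/2}$. By (16), for $r\ge r_1$ with $r_1$ large,
$$\mathrm E|S(r)|^2+r^2\mathrm E|S'(r)|^2\le Cnr^{-k}.$$
Then (7) gives $\mathrm E\sup_{t\le r\le2t}|S(r)|\le C(nt^{-k})^{1/2}$ for $t\ge r_1$. Summing over dyadic intervals and using (16) again,
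$$\mathrm E\sup_{r_1\le r\le R_n}\frac{|S(r)|}{n|\mathrm Ee^{-rwD_1}|}\le C(R_n^k/n)^{1/2}\to0.$$
The two choices of $w$ control the numerator and the denominator of $Q$. Thus whp $Q(rw_0;\boldsymbol\xi)\ge(n/R_n^k)^{1/2}/C$ for all $r_1\le r\le R_n$. With (14) and (15), this shows that $T\to\infty$ in probability. Hence $t_n\to\infty$, which proves the theorem. ∎
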